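# Large Deviation Optimality of Decomposable Statistics When No Cell Dominates, and the Sharp Constant in Large-Alphabet Entropy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ observations classified into $N$ cells, and ask whether sums of functions of the cell-frequencies lose anything against arbitrary procedures when the error probability $\delta=e^{-\ell}$ tends to zero. For every bounded additive functional of the cell-probabilities, one convex program bounds the accuracy of all estimators from below and that of the best such sum from above. If no single cell dominates the functional, the bounds agree to first order in accuracy and sample size. For the entropy we evaluate the program. As $N\to\infty$ and $\delta\to0$, the minimax accuracy is asymptotic to
$$\frac{\beta N}{n\log(e+N/\ell)}+\log N\sqrt{\frac{\ell}{2n}}$$
whenever this expression tends to zero; here $\beta\approx0.227$ is a constant of approximation theory. For $N/\log N\ll n\ll N^2/\log^5N$ the minimax mean squared error is asymptotic to $(\beta N/(n\log N))^2$. Such sums also attain the minimax separation, with the sharp constant, in testing goodness of fit in total variation. This holds for every null distribution whose largest probability tends to zero, every tolerance bounded away from one, and error probabilities tending to zero at arbitrary rates.

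**Key words and phrases.** Decomposable statistics, count statistics, entropy, goodness of fit, large deviations, minimax, multinomial distribution, power divergence.

**MSC (2020):** 60F10, 62C20, 62G10, 62G20

## 1. Introduction

Let $n$ particles be placed independently into $N\ge2$ cells, each choosing cell $m$ with probability $q_m$, and let $\eta=(\eta_1,\dots,\eta_N)$ be the vector of frequencies. The vector $q$ is an unknown point of the probability simplex $\mathcal S$. A statistic is *decomposable* if it has the form
$$R_N(\eta)=\sum_{m=1}^N h_m(\eta_m).\tag{1.1}$$
Examples are the power divergence statistics of Cressie and Read (1984) and the linear combinations of the count statistics $\mu_r=\sum_m \mathbf 1\{\eta_m=r\}$.

Large deviations of such statistics were studied by Kallenberg (1985), by Ivchenko and Mirakhmedov (1995) and, across sparse, dense and very sparse models, by Mirakhmedov (2022a), which is our starting point. These results serve to rank members of the class (1.1) at small error probabilities, see Mirakhmedov (2022b). They leave open how the best member compares with the best procedure of any form. We show that nothing is lost to first order when the error probability tends to zero and no cell dominates. We do this for the estimation of additive functionals and for tests in total variation, with no assumption on $n/N$.

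In estimation, Valiant and Valiant (2011) proved near-optimality of linear combinations of the $\mu_r$ for symmetric functionals under a continuity condition, in comparison with procedures of constant error probability. Polyanskiy and Wu (2021) characterized the quadratic risk for separable functionals up to constant factors. Wu and Yang (2016) and Jiao et al. (2015) found the order $(N/(n\log N))^2+n^{-1}\log^2N$ of the minimax mean squared error for the entropy. We know of no earlier determination of the constant in the first term.

In testing, sharp constants for the uniform null were obtained in various ranges by Huang and Meyn (2013), Gupta and Price (2022) and Kipnis (2026). For a general simple null, Dang et al. (2023) optimized Chernoff bounds over decomposable tests; their matching lower bound concerns the limit in which every cell is split into infinitely many copies. Zhang (2026) determined the sample size for every simple null and confidence level up to constant factors. Theorem 4.1 gives the sharp separation for all nulls with vanishing largest probability, and allows a tolerance.

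Several of our tools are known. The duality between linear procedures and hardest pairs goes back to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). The passage to conditional marginals is due to Csiszár (1984). Moment matching and unbiased estimation of approximating polynomials come from Lepski et al. (1999), Cai and Low (2011) and the entropy papers above. The main new steps are Proposition 5.1, which turns any feasible point of the program into a multinomial lower bound without losing a constant, and the matching Lemmas 5.2 and 5.3.

Section 2 contains the general results. They are applied to power divergences and the entropy in Section 3, and tests are treated in Section 4. The proofs are in Section 5, and standard Assertions are in the Appendix.

Throughout, $c,C$ are positive constants, absolute unless stated otherwise. We write $\xi\sim Poi(\lambda)$ for a Poisson r.v., $\pi_l(\lambda)=\lambda^le^{-\lambda}/l!$, $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence, and
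$$\phi(x,y)=x\log(x/y)-x+y,\qquad\psi(z)=e^z-1-z.$$
The letter $p$ denotes a known positive probability vector, with largest coordinate $p_{\max}$. Limits are taken along arbitrary sequences of problems, and $a\ll b$ means $a=o(b)$.

## 2. General Results

Let $F(q)=\sum_mf_m(q_m)$, where the $f_m$ are arbitrary bounded functions on $[0,1]$. Let $0<\delta<1$ and $\ell=\log(1/\delta)$. Denote by $\varepsilon_n$ the infimum of those $\varepsilon$ for which some, possibly randomized, estimator $\hat F$ satisfies
$$\sup_{q\in\mathcal S}P_q\{|\hat F(\eta)-F(q)|>\varepsilon\}\le\delta.$$
Denote by $\varepsilon_n^{\rm dec}$ the same infimum over the statistics (1.1) with non-random $h_m$.

A *coupling of order* $(\nu;\ell_0,\ell_1)$ is a family of independent random triples $(\theta_{0m},\theta_{1m},X_m)$, $m=1,\dots,N$. Each $\theta_{jm}$ takes finitely many values in $[0,1]$, $X_m$ is a non-negative integer, and
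$$\sum_mE\theta_{0m}=\sum_mE\theta_{1m}=\nu^{-1}\sum_mEX_m\le1,\tag{2.1}$$
$$\sum_mE\,D\big(\mathcal L(X_m\mid\theta_{jm})\,\big\|\,Poi(\nu\theta_{jm})\big)\le\ell_j,\qquad j=0,1.\tag{2.2}$$
We call the common value in (2.1) the *mass*, and the sums in (2.2) the *costs*. Set
$$M_\nu=\frac12\sup\sum_mE\big[f_m(\theta_{1m})-f_m(\theta_{0m})\big],\tag{2.3}$$
the supremum being over couplings of order $(\nu;\ell,\ell)$. This is a convex program in the laws of the triples. The influence of a single cell is measured by
$$\omega=\max_m\sup\big\{|f_m(x)-f_m(y)|:\ n(\sqrt x-\sqrt y)^2\le\ell+\log m\big\},\tag{2.4}$$
where the cells may be numbered in any order.

**Theorem 2.1.** For all $n$, $N$, $F$ and $\delta$ the following hold.

(i) If $0<\gamma\le1/2$ and $\ell\ge C\gamma^{-8}$, then
$$\varepsilon_n\ge(1-\gamma)M_n-C\gamma^{-6}\omega.$$

(ii) Let $0<t\le1$ and $\kappa_t=e\min\{n,(1-t)^{-1}\}^{1/2}$. Then
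$$\varepsilon_n^{\rm dec}\le\big(1+\ell^{-1}\log(2\kappa_t)\big)M_{tn}.$$
If all $f_m$ coincide, this bound is achieved by a linear combination of the $\mu_r$.

**Corollary 2.1.** Let $\delta\to0$ and $\omega=o(M_n)$. Then $\varepsilon_n\ge(1-o(1))M_n$, and $\varepsilon^{\rm dec}_{n'}\le(1+o(1))M_n$ for $n'=\lceil n(1+1/\ell)\rceil$. If in addition $\log n=o(\ell)$, then
$$\varepsilon_n\sim\varepsilon_n^{\rm dec}\sim M_n.\tag{2.5}$$

**Remark 2.1.** No smoothness or symmetry of $F$ is assumed. The optimal kernels depend on $n$ and $\delta$. They are obtained from a separating hyperplane, not in closed form.

## 3. Application to the Power Divergences and the Entropy

**3.1. Optimality.** The power divergence of order $d$ between $q$ and $p$ is an affine function of $F_d(q)=\sum_mp_m^{-d}q_m^{1+d}$. For uniform $p$, its limit as $d\to0$ is an affine function of the entropy $H(q)=-\sum_mq_m\log q_m$.

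**Theorem 3.1.** Let $\delta\to0$. Then (2.5) holds, with no restriction on $n$,

(i) for $F=F_d$, if $d\in(-1,0)$ is fixed and $p_{\max}\to0$;

(ii) for $F=H$, if $N\to\infty$.

We make no claim for $d>0$.

**3.2. The sharp constant for the entropy.** Let $\mathcal E_k$ be the error of best uniform approximation of $x\log x$ on $[0,1]$ by polynomials of degree at most $k$. By Ibragimov (1946), the limit
$$\beta=\lim_{k\to\infty}k^2\mathcal E_k$$
exists and is positive and finite. Numerically $\beta\approx0.227$, see Jiao et al. (2015). Put $L=\log(e+N/\ell)$.

**Theorem 3.2.** Let $F=H$, $N\to\infty$, $\delta\to0$, $\ell=o(n)$ and $N=o(nL)$. Then
$$\varepsilon_n\sim\varepsilon_n^{\rm dec}\sim\frac{\beta N}{nL}+\log N\sqrt{\frac{\ell}{2n}}.\tag{3.1}$$

**Corollary 3.1.** Let $N\to\infty$ and $N/\log N\ll n\ll N^2/\log^5N$. Then
$$\inf_{\hat H}\sup_{q\in\mathcal S}E_q\big(\hat H-H(q)\big)^2\sim\Big(\frac{\beta N}{n\log N}\Big)^2,$$
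and $\varepsilon_n\sim\beta N/(n\log N)$ for every fixed $\delta\in(0,1/2)$.

## 4. Application to Goodness-of-Fit Tests

Let $\|q-p\|=\sum_m(p_m-q_m)_+$ be the total variation distance. Given a tolerance $v\ge0$, we test
$$H_0:\ \|q-p\|\le v\qquad\text{against}\qquad H_1:\ \|q-p\|\ge v+g.$$
The case $v=0$ is the simple hypothesis $q=p$. Let $g_n$ be the infimum of those $g>0$ for which some test has error probability at most $\delta_j=e^{-\ell_j}$ throughout $H_j$, $j=0,1$. Let $g_n^{\rm dec}$ be the same infimum over tests with critical region $\{R_N(\eta)>0\}$.

For a coupling put $v_j=\sum_mE(p_m-\theta_{jm})_+$. Define
$$\Gamma_n=\sup v_1-v,$$
the supremum being over couplings of order $(n;\ell_0,\ell_1)$ with mass one and $v_0\le v$.

**Theorem 4.1.** Let $p_{\max}\to0$, $\delta_0\to0$, $\delta_1\to0$ and $\limsup v<1$. Then
$$g_n\sim g_n^{\rm dec}\sim\Gamma_n.$$

**Remark 4.1.** There is no condition on $n$, on the smallest $p_m$, or on $\ell_0/\ell_1$. The theorem concerns the gap itself, so it remains informative when $g_n\ll v$.

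## 5. Proofs

The $m$-th term of (2.2) is the divergence of $\mathcal L(\theta_{jm},X_m)$ from the law with the same first marginal and Poisson conditionals. It is therefore convex in the law of the triple. So we may *mix* two couplings, using the same weight in every cell: expectations are averaged, and the costs are at most averaged.

For $q,q'\in\mathcal S$, a *two-point coupling* has non-random $\{\theta_0,\theta_1\}=\{q,q'\}$ and $X_m\sim Poi(nq_m)$. Its costs are $0$ and $nD(q\|q')$.

**Lemma 5.1.** Given $\eta$, let $\zeta_m\sim Bin(\eta_m,t)$ be independent. Let $A$ be an event of positive probability determined by $\eta$, and let $Q_m=\mathcal L(\zeta_m\mid A)$. Then the means of the $Q_m$ sum to $tn$, and
$$\sum_mD\big(Q_m\|Poi(tnq_m)\big)\le\log\big(\kappa_t/P_q(A)\big).$$

**Proof.** The total $\sum\zeta_m$ is $Bin(n,t)$ and independent of $\eta$, which gives the first claim. Given that the total is $k$, the vector $\zeta$ is multinomial. So its density with respect to the product of the laws $Poi(tnq_m)$ is $\pi_{n-k}((1-t)n)/\pi_n(n)$, which is at most $\kappa_t$ by Assertion 1. Conditioning on $A$ multiplies this bound by $1/P_q(A)$. Finally, the divergence from a product law is at least the sum of the marginal divergences. ∎

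**Proof of Theorem 2.1 (ii).** Put $\ell'=\ell+\log(2\kappa_t)$ and $M=(\ell'/\ell)M_{tn}$. Consider the pairs $(q,Q)$, where $Q=(Q_m)$ consists of laws on $\{0,\dots,n\}$ whose means sum to $tn$, and
$$\sum_mD\big(Q_m\|Poi(tnq_m)\big)\le\ell'.\tag{5.1}$$
Let $\mathcal C$ be the convex hull of the corresponding points $(Q,F(q))$.

Suppose that $(Q,u_0)$ and $(Q,u_1)$ belong to $\mathcal C$. Each is a finite convex combination. For every $m$, the combination for $u_j$ defines a law of $(\theta_{jm},X_m)$: choose one of its pairs at random, let $\theta_{jm}$ be the $m$-th probability of that pair, and draw $X_m$ from its $m$-th law. For both $j$ we have $X_m\sim Q_m$, so the two laws can be glued along $X_m$. By convexity the result is a coupling of order $(tn;\ell',\ell')$. Mixing it with the zero triples reduces the costs to $\ell$ and shows that $u_1-u_0\le2M$.

By Assertion 2 there are functions $g_m$ with $|u-\sum_m\int g_m\,dQ_m|\le M$ for all $(Q,u)\in\mathcal C$. Set $h_m(x)=Eg_m(Bin(x,t))$. Suppose that $A=\{R_N>F(q)+M\}$ has $P_q(A)\ge\delta/2$. Then the laws $Q_m$ of Lemma 5.1 satisfy (5.1), and
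$$E(R_N\mid A)=\sum_m\int g_m\,dQ_m\le F(q)+M,$$
a contradiction. The lower tail is treated in the same way. If all $f_m$ coincide, then $\mathcal C$ is invariant under permutations of the cells, so each $g_m$ may be replaced by $N^{-1}\sum_ig_i$. ∎

For the lower bounds we must turn a coupling into actual probability vectors and frequencies. We vacate the cells where the triple is exceptional, together with a small random share of the others. The vacated cells then absorb the remaining mass and particles.

**Proposition 5.1.** Let a coupling of order $(n;\ell_0,\ell_1)$ be given, and put $\ell=\max(\ell_0,\ell_1)$. Suppose that
$$0<\gamma\le1/2,\qquad0<\rho\le c_0\gamma^6,\qquad\min(\ell_0,\ell_1)\ge C_0/(\rho\gamma^2),$$
with suitable absolute constants $c_0,C_0$. Let $B_m'$ be events determined by the $m$-th triple, with $\sum P(B'_m)\le2/\rho$. Then there are events $B_m\supseteq B'_m$, determined by the $m$-th triple, with the following properties.

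Mark each cell independently with probability $\gamma$. Let $V$ be the set of $m$ which are marked or for which $B_m$ occurs. Write $\sum'$ for summation over $m\notin V$, and put
$$s=n-{\sum}'X_m,\qquad y_j=n-n{\sum}'\theta_{jm},\qquad\bar y_j=Ey_j.$$

(i) We have $\sum P(B_m)\le C/\rho$, $\theta_{jm}\le\rho$ off $B_m$, and $\sum E[(\theta_{1m}-\theta_{0m})^2;B_m^c]\le C\rho\ell/n$.

(ii) For any $F$, the differences $\Delta_m=f_m(\theta_{1m})-f_m(\theta_{0m})$ satisfy $|\Delta_m|\le5\omega$ off $B_m$, and $\sum E[|\Delta_m|;B_m]\le C\omega/\rho$.

(iii) We have $\gamma n\le\bar y_j\le n$ and $|\sqrt{\bar y_0}-\sqrt{\bar y_1}|\le C\sqrt\ell$. On an event $\Omega_0$ of probability at least $0.95$, we have $s,y_0,y_1\ge\gamma n/2$ and $|\sqrt{y_0}-\sqrt{y_1}|\le C\sqrt\ell$.

(iv) For each $j$ there is a probability distribution $w_j$ on the pairs $(A,\vartheta)$, where $A$ is a set of cells and $\vartheta=(\vartheta_m)_{m\notin A}$, such that
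$$P\{\Omega_0,\ V=A,\ \theta_j=\vartheta\text{ and }X=x\text{ off }A\}\le w_j(A,\vartheta)\,e^{(1-\gamma/3)\ell_j}P_q\{\eta=x\text{ off }A\}\tag{5.2}$$
for every $x$ and every $q\in\mathcal S$ that equals $\vartheta$ off $A$.

**Proof.** *Step 1: the exceptional events.* Let $P(\cdot\mid\theta_{jm})$ be the conditional probability function of $X_m$. Put $Y_{jm}=X_m-n\theta_{jm}$, $U_{jm}=\sqrt{X_m}-\sqrt{n\theta_{jm}}$ and
$$I_{jm}=\log\frac{P(X_m\mid\theta_{jm})}{\pi_{X_m}(n\theta_{jm})},\qquad W_{jm}(z)=zY_{jm}-n\theta_{jm}\psi(z)-I_{jm}.$$
A change of measure to the Poisson law and Assertion 1 give
$$Ee^{W_{jm}(z)}\le1,\qquad Ee^{U_{jm}^2/2-I_{jm}}\le3.\tag{5.3}$$
Since $\sum_mEY_{jm}=0$ and $\sum_mEI_{jm}\le\ell_j$, it follows that for all real $z$
$$\sum_mE\psi(W_{jm}(z))\le\ell_j+n\psi(z).\tag{5.4}$$

Let $z_j=\min(1,\sqrt{\ell_j/n})$, so that $n\psi(z_j)\le\ell_j$. Let $B_m$ be the union of $B_m'$, the event $X_m>\rho n$ and, for $j=0,1$, the events
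$$\theta_{jm}>\rho,\qquad|I_{jm}|>\rho\ell_j,\qquad|W_{jm}(z_j)|>\rho\ell_j,\qquad U_{jm}^2>4(\ell+\log m).$$
For $X$ and $\theta$ use Markov's inequality. For $I$ and $W$ use (5.4) at $z=0$ and $z=z_j$, with $|w|\le1+\psi(w)$. By (5.3), the last event together with $I_{jm}\le\ell$ has probability at most $3m^{-2}$. Hence
$$J:=\sum_mP(B_m)\le C/\rho\le\gamma^2\ell_j/100,\qquad\sum_mE[|I_{jm}|;B_m]\le\ell_j+J.\tag{5.5}$$

By (5.4) and $w^2\le(2+|w|)\psi(w)$, the second moments of $I_{jm}$ and of $W_{jm}(z_j)$ on $B_m^c$ sum to at most $C\rho\ell_j^2$. The same holds for $n\theta_{jm}\psi(z_j)$, because $\theta_{jm}\le\rho$ there. Therefore
$$\sum_mE[I_{jm}^2;B_m^c]\le C\rho\ell_j^2,\qquad\sum_mE[Y_{jm}^2;B_m^c]\le C\rho n\ell_j.\tag{5.6}$$
For $\ell_j>n$ the second bound follows instead from $X_m,n\theta_{jm}\le\rho n$ and (2.1). This proves (i).

Subdividing the interval between $\sqrt{\theta_{0m}}$ and $\sqrt{\theta_{1m}}$ gives
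$$|\Delta_m|\le\omega\Big(1+\frac{|U_{0m}|+|U_{1m}|}{\sqrt{\ell+\log m}}\Big).$$
Also $U^2/2\le I+2\log m+m^{-2}e^{U^2/2-I}$. With (5.3) and (5.5) this yields $\sum_mE[U_{jm}^2/(\ell+\log m);B_m]\le C/\rho$, and (ii) follows.

*Step 2: the cost of merging the vacated cells.* Fix $j$. Let $x_B$, $y_B$ and $\ell_B$ be the sums over $m$ of the expectations on $B_m$ of $X_m$, $n\theta_{jm}$ and $I_{jm}$. From $w\le\gamma\psi(w)/2+1/\gamma$ and (5.4),
$$zx_B-(e^z-1)y_B-\ell_B=\sum_mE[W_{jm}(z);B_m]\le\frac\gamma2\big(\ell_j+n\psi(z)\big)+\frac J\gamma.$$
Move the term with $\psi(z)$ to the left and maximize over $z$. We obtain
$$\phi(x_B+\gamma n/2,\ y_B+\gamma n/2)\le\ell_B+\gamma\ell_j/2+J/\gamma.\tag{5.7}$$

For any functions $Z_m$ of the $m$-th triple,
$$E{\sum}'Z_m=(1-\gamma)\sum_mE[Z_m;B_m^c],\qquad Var{\sum}'Z_m\le\sum_mE[Z_m^2;B_m^c].\tag{5.8}$$
Let $a$ be the mass of the coupling and $u=(1-\gamma)^{-1}-a\ge\gamma$. Then
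$$\bar s:=Es=(1-\gamma)(x_B+un),\qquad\bar y_j=(1-\gamma)(y_B+un),$$
and both lie in $[\gamma n,n]$. By Assertion 1, $\phi(\bar s,\bar y_j)$ is at most $1-\gamma$ times the left side of (5.7). Consequently
$$\phi(\bar s,\bar y_j)\le C\ell_j,\qquad E{\sum}'I_{jm}+\phi(\bar s,\bar y_j)\le(1-\gamma/2)\ell_j+J/\gamma.\tag{5.9}$$

*Step 3: fluctuations.* By (5.6), (5.8) and Chebyshev's inequality there is an event $\Omega_0$ of probability at least $0.95$ on which, for both $j$:

- $s$ and $y_j$ are within $C\sqrt\rho\,n$ of their means;
- $s-y_j$ is within $C\sqrt{\rho n\ell_j}$ of its mean;
- $\sum'I_{jm}$ is within $C\sqrt\rho\,\ell_j$ of its mean.

In particular $s,y_j\ge\gamma n/2$ there. In the region $\gamma n/2\le y,\,y+h\le n$, the partial derivatives of $\phi(y+h,y)$ in $h$ and $y$ are bounded in modulus by $2|h|/(\gamma n)$ and $2h^2/(\gamma n)^2$. By (5.9), $|\bar s-\bar y_j|\le C\sqrt{n\ell_j}$. So on $\Omega_0$
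$$|\phi(s,y_j)-\phi(\bar s,\bar y_j)|\le C\gamma^{-2}\sqrt\rho\,\ell_j.$$
Since $(\sqrt x-\sqrt y)^2\le\phi(x,y)$, (iii) follows. If $c_0$ is small enough, we also get
$${\sum}'I_{jm}+\phi(s,y_j)+J\le(1-\gamma/3)\ell_j\quad\text{on }\Omega_0.\tag{5.10}$$

*Step 4: change of measure.* The left side of (5.2) is at most $w(A,\vartheta)\prod_{m\notin A}P(x_m\mid\vartheta_m)$, where
$$w(A,\vartheta)=\prod_{m\in A}P\{m\in V\}\prod_{m\notin A}(1-\gamma)P\{\theta_{jm}=\vartheta_m\}.$$
These weights sum to $\prod_m(1-\gamma+P\{m\in V\})\le e^J$. Let $w_j$ be their normalization. The multinomial law is that of independent Poisson r.v.s given their sum, so by Assertion 1
$$P_q\{\eta=x\text{ off }A\}=\frac{\pi_s(y_j)}{\pi_n(n)}\prod_{m\notin A}\pi_{x_m}(n\vartheta_m)\ge e^{-\phi(s,y_j)}\prod_{m\notin A}\pi_{x_m}(n\vartheta_m).\tag{5.11}$$
If the left side of (5.2) is positive, then $(A,\vartheta,x)$ satisfies (5.10), and (5.2) follows. ∎

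**Proof of Theorem 2.1 (i).** Apply Proposition 5.1 to a coupling of order $(n;\ell,\ell)$, with $\rho=c_0\gamma^6$. Take $B_1'$ to be the sure event and the other $B'_m$ empty, so that $1\in V$.

On $\Omega_0$, let $q^j\in\mathcal S$ equal $\theta_j$ off $V$, $y_j/n$ in cell 1, and zero in the rest of $V$. Let $x$ equal $X$ off $V$, $s$ in cell 1, and zero in the rest of $V$. Under $P_{q^j}$, the event $\{\eta=x\text{ off }V\}$ forces $\eta=x$.

By (iii), cell 1 contributes at most $C\omega$ to $|F(q^1)-F(q^0)|$. By (ii), (5.8) and Assertion 3, with probability at least $1/4$ the event $\Omega_0$ occurs and
$$F(q^1)-F(q^0)\ge(1-\gamma)\sum_mE\Delta_m-C\omega/\rho.$$
Suppose that the right side exceeds $2\varepsilon$, and that $\hat F$ has accuracy $\varepsilon$ with error probability at most $\delta$. On the above event, $|\hat F(x)-F(q^j)|>\varepsilon$ for at least one $j$. The vector $q^j$ is a function of $V$ and of $\theta_j$ off $V$. Summing (5.2) therefore gives $1/4\le2e^{(1-\gamma/3)\ell}\delta=2e^{-\gamma\ell/3}$, which is false. ∎

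**Proof of Corollary 2.1.** In Theorem 2.1 (i) let $\gamma\to0$ slowly. Apply (ii) to $n'$ observations with $t=n/n'$, and for the last claim to $n$ observations with $t=1$. ∎

**Proof of Theorem 3.1.** Multiplying all $\theta_{jm}$ by $t$ turns a coupling for $tn$ into one for $n$. It multiplies the sum in (2.3) by $t^{1+d}$ for $F_d$ and, in view of (2.1), by $t$ for $H$. Thus $M_{tn}\le M_n/t$. Taking $t=1-1/\ell$ gives $\varepsilon_n^{\rm dec}\le(1+o(1))M_n$. It remains to check that $\omega=o(M_n)$.

Number the cells so that $p_m$ is non-increasing; then $p_m\le\min(p_{\max},1/m)$. Let $q(x)$ be $xp$ with the extra mass $1-x$ added to cell 1. For $x<x'\le1/2$,
$$D\big(q(x)\|q(x')\big)\le\frac{(x'-x)^2}{x'(1-x')}\le8(\sqrt{x'}-\sqrt x)^2.$$

(i) Let $\omega_0=x_1^{1+d}-x_0^{1+d}$ be maximal subject to $x_0,x_1\in[0,1]$ and $n(\sqrt{x_1}-\sqrt{x_0})^2\le\ell$. Then
$$\omega\le\omega_0\max_mp_m^{|d|}(2+\sqrt{\log m})=o(\omega_0).$$
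The two-point coupling of $q(x_0/8)$ and $q(x_1/8)$ gives $2M_n\ge(1-p_1)\omega_0/8-\omega$.

(ii) Put $\sigma=\min(1,\sqrt{\ell/n})$. Since $u^2\log u^2$ is Lipschitz on $[0,1]$, we have $\omega\le C\sigma\sqrt{\log N}$. For uniform $p$, the two-point coupling of $q(1/4)$ and $q(1/4+\sigma/4)$ gives $M_n\ge c\sigma\log N$. ∎

The next two lemmas determine how far $\lambda\log\lambda$ can differ between two mixing laws whose Poisson mixtures are close. For a finitely supported law $G_j$ on $[0,\infty)$ put $\Pi_j(l)=\int\pi_l\,dG_j$. Let $b(\lambda)=E\phi(\xi,\lambda)=E\xi\log\xi-\lambda\log\lambda$.

**Lemma 5.2.** If $L\to\infty$ and $\sum_l|\Pi_0(l)-\Pi_1(l)|\le Ce^{-L/2}$, then
$$\Big|\int b\,d(G_0-G_1)\Big|\le\frac{2\beta+o(1)}L.$$

**Proof.** Since $b(\lambda)=\lambda E\log((\xi+1)/\lambda)$, Frullani's formula for the logarithm gives
$$b(\lambda)=\lambda\int_0^\infty e^{-\lambda w}\Big(\frac1w+\frac{\mathbf 1\{w<1\}}{\log(1-w)}\Big)dw.$$
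The bracket is $1/2+O(w)$. So the $i$-th derivative of $b-1/2$ is $O(\lambda^{-1-i})$ as $\lambda\to\infty$, for each $i\ge0$.

Let $S(u)=\sin^2u\,\log\sin^2u$. Fix an even smooth function $\chi$ supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi=1$ near zero. Put
$$S_1(u)=1/2-b(u^2)-\chi(u)S(u).$$
Near zero, $S_1$ is $(u^2-\sin^2u)\log u^2$ plus a smooth function. Hence $S_1$ and its fourth derivative are integrable on the line, and its Fourier transform is $O((1+|t|)^{-4})$.

Substituting $\sin^2u$ in the best polynomial of degree $k$ gives a cosine polynomial $\tau$ with $|S-\tau|\le\mathcal E_k$. Its frequencies are $0,2,\dots,2k$ and its coefficients are bounded. Since the Fourier transform of $\chi$ decays rapidly,
$$1/2-b(u^2)=\chi(u)\big(S(u)-\tau(u)\big)+\int_0^\infty a(t)\cos tu\,dt,$$
where $\int|a|\le Ck$ and $\int_{t>2k+\sqrt k}|a|=O(k^{-3})$. By Assertion 5,
$$\Big|\int\cos(t\sqrt\lambda)\,d(G_0-G_1)\Big|\le C(2+t)e^{t^2/8-L/2}.$$
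Therefore
$$\Big|\int b\,d(G_0-G_1)\Big|\le2\mathcal E_k+O(k^{-3})+Ck^2e^{(2k+\sqrt k)^2/8-L/2}.$$
Take $k=\lfloor(1-\gamma)\sqrt L\rfloor$ with $\gamma>0$ arbitrarily small. ∎

**Lemma 5.3.** Fix $\gamma\in(0,1/4)$, let $L$ be large and $T=\lceil L^2\rceil$. There are finitely supported laws $G_0,G_1$ on $[0,3T]$, with equal means not exceeding $C/(\gamma^2L)$, such that
$$\int\lambda\log\lambda\,d(G_0-G_1)\ge\frac{2\beta-C\gamma}L,\qquad\sum_l\frac{(\Pi_0(l)-\Pi_1(l))^2}{\Pi_1(l)}\le e^{-(1+\gamma)L}.$$

**Proof.** Let $k=\lceil(1+3\gamma)\sqrt{LT}\rceil$, $r=\lfloor\gamma k/2\rfloor$ and $k'=k-2r$. Then $k'^2\ge(1+2\gamma)LT$. By Assertion 4 there is a finitely supported signed measure $\mu$ on $[0,1]$, of total variation 2, which annihilates polynomials of degree at most $k$ and has $\int x\log x\,d\mu=2\mathcal E_k$.

To make the means small we damp $\mu$. Define the polynomial $K$, of degree $2r-2$, by
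$$K(\sin^2u)=\Big(\frac{\sin ru}{r\sin u}\Big)^4.$$
On $[0,1]$ we have $0\le K\le1$ and $xK(x)\le r^{-2}$. The measure $\mu'=K\mu$ annihilates polynomials of degree at most $k'$.

For $0<|u|\le\pi/2$ and $0\le i\le3$, the $i$-th derivative of $1-K(\sin^2u)$ is $O(|u|^{-i}\min(1,r^2u^2))$. That of $\sin^2u\,\log(r^2\sin^2u)$ is $O(|u|^{2-i}(1+|\log|ru||))$. So the product of these two functions has third derivative $O(r)$. By Jackson's theorem,
$$\int x\log x\,d\mu'=2\mathcal E_k-\int(1-K(x))\,x\log(r^2x)\,d\mu\ge2\mathcal E_k-Cr/k^3.$$

The positive and negative parts of $\mu'$ have the same mass, at most one. Complete each to a probability law by an atom at zero, and carry them to $[0,T]$ by $\lambda=Tx$. Mix each, with weight $T^{-2}$, with the uniform law on $\{0,1,\dots,3T\}$. The resulting laws $G_0,G_1$ have equal means, at most $Tr^{-2}+3/T$, and satisfy the first inequality.

For complex $u$ we have $|\pi_l(Tu^2)|\le\exp\{2T(\operatorname{Im}u)^2\}$. Apply Bernstein's theorem to this even function, with degree $2k'$ and $\alpha=k'/(2T)\to0$. Uniformly in $l$,
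$$|\Pi_0(l)-\Pi_1(l)|\le\frac4\alpha e^{2T\sinh^2\alpha-2k'\alpha}\le e^{-(1+2\gamma-o(1))L/2}.$$
For $l\le3T$ we have $\Pi_1(l)\ge T^{-4}$. For $l>3T$ we have $|\Pi_0(l)-\Pi_1(l)|\le\pi_l(T)\le4T^3\Pi_1(l)$, so these $l$ contribute at most $4T^3e^{-T}$ to the sum. The second inequality follows. ∎

**Proof of Theorem 3.2.** By Theorem 3.1 it suffices to evaluate $M_n$. Passing to subsequences, assume that $L\to\infty$ or that $L$ is bounded. In the latter case $N=O(\ell)=o(\sqrt{n\ell})$, so the first term of (3.1) is negligible.

*Upper bound.* Take a coupling and put $\lambda_{jm}=n\theta_{jm}$. By (2.1), the sum in (2.3) equals $n^{-1}\sum_mE[\lambda_{0m}\log\lambda_{0m}-\lambda_{1m}\log\lambda_{1m}]$. Omitting indices and using $\sum EY=0$, we have for each $j$
$$\sum E\lambda\log\lambda=\sum EX\log X-\sum Eb(\lambda)-\sum E[\phi(X,\lambda)-b(\lambda)]-\sum E[Y\log(\theta\sqrt N)].\tag{5.12}$$
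The first sum on the right does not depend on $j$.

For the second, let $G_j$ be the average of the laws of $\lambda_{jm}$, and $Q$ the average of the laws of $X_m$. By convexity $D(Q\|\Pi_j)\le\ell/N$, so Pinsker's inequality gives $\sum_l|\Pi_0(l)-\Pi_1(l)|\le\sqrt{8\ell/N}$. If $L\to\infty$, Lemma 5.2 shows that the two values of the second sum differ by at most $(2\beta+o(1))N/L$. If $L$ is bounded, they differ by $O(N)$, which is negligible.

For the remaining sums we apply $\int h\,dQ\le D(Q\|P)+\log\int e^h\,dP$ conditionally on $\theta$. By Assertion 1, the modulus of the third sum is at most $\ell/z+CNz$ for every $z\in(0,1/4]$. It is therefore $O(\sqrt{N\ell}+\ell)$, which is negligible.

For the fourth, put $c_\theta=|\log(\theta\sqrt N)|$ and $z=\sqrt{8\ell/n}/\log N$. Its modulus is at most
$$\frac\ell z+\frac{nz}2\sum E\big[\theta c_\theta^2e^{zc_\theta}\big].$$
We have $z\log N\to0$, and $c_\theta\le\frac12\log N$ for $\theta\ge1/N$. Writing $\theta=e^{-w}/N$ for smaller $\theta$, we find that uniformly on $[0,1]$
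$$\theta c_\theta^2e^{zc_\theta}\le(1/4+o(1))\,\theta\log^2N+CN^{-1}\log N.$$
So the modulus of the fourth sum is at most $(1+o(1))\log N\sqrt{n\ell/2}$. Subtracting the two identities (5.12) and dividing by $2n$ gives the upper bound.

*Lower bound.* Fix $\gamma\in(0,1/4)$. Set aside cell 1 and $N_1=\lfloor N/\log N\rfloor$ further cells, and call the remaining cells small. If $L$ is bounded, give the small cells zero triples. Otherwise use Lemma 5.3 in each of them: draw $\lambda_0\sim G_0$ and $X\sim Poi(\lambda_0)$, draw $\lambda_1$ from the posterior law given $X$ under the prior $G_1$, and set $\theta_j=\lambda_j/n$.

The total costs of the small cells are $0$ and at most $ND(\Pi_0\|\Pi_1)=o(\ell)$. The law of $\lambda_1$ is within $e^{-(1+\gamma)L/2}$ of $G_1$ in total variation. Let $a_j$ be the sum of $E\theta_{jm}$ over the small cells. Then $a_j=O(N/(nL))=o(1)$ and
$$|a_1-a_0|\le CTe^{-\gamma L/2}\sqrt{N/n}\,\sqrt{\ell/n}.$$
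Since $N/n\le L$, we have $\sqrt{N/n}\log n\le C\sqrt L\log N$. Thus $|a_1-a_0|=o(\sqrt{\ell/n})$ and $|a_1-a_0|\log n=o(\log N\sqrt{\ell/n})$. The small cells therefore contribute to the sum in (2.3) at least
$$(2\beta-C\gamma)\frac N{nL}-o\big(\log N\sqrt{\ell/n}\big).$$

Put $h=(1-\gamma)\sqrt{\ell/(2n)}$. In each of the $N_1$ cells take
$$\theta_0=(1/2-h)/N_1,\qquad\theta_1=(1/2+h)/N_1,\qquad X\sim Poi(n/(2N_1)).$$
In cell 1 take
$$\theta_0=1/2+h-a_0,\qquad\theta_1=1/2-h-a_1,\qquad X\sim Poi(n(1/2-a_0)).$$
Now (2.1) holds with mass one. Both total costs are $2nh^2+o(\ell)\le\ell$. These $N_1+1$ cells contribute $2h\log N_1+O(h)$ to the sum in (2.3). Letting $\gamma\to0$ completes the proof. ∎

**Proof of Corollary 3.1.** For the upper bounds use Theorem 3.2 with $\delta=N^{-3}$, and truncate the estimator to $[0,\log N]$.

For the lower bounds take the laws of Lemma 5.3 with $L=\log N$. Under prior $j$, let $nq_2,\dots,nq_N$ be independent with law $G_j$, and give the remaining mass to cell 1. That mass is $1-o_P(1)$; if it is negative, define $q$ arbitrarily.

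Compare $\eta_2,\dots,\eta_N$ with conditionally independent $X_m\sim Poi(nq_m)$. For $s=n-\sum_{m\ge2}X_m$ and $y=nq_1$ we have $s-y=O_P(\sqrt{N/L})$. Hence $\phi(s,y)\le(s-y)^2/y=o_P(1)$. By (5.11) with $A=\{1\}$, the law of $(\eta_2,\dots,\eta_N)$ is within $o(1)$ of $\Pi_j^{\otimes(N-1)}$ in total variation. These two product laws are within $o(1)$ of each other, because $ND(\Pi_0\|\Pi_1)\to0$.

By Chebyshev's inequality, under prior $j$ we have $H(q)=u_j+O_P(\sqrt N\,T\log n/n)$, with non-random $u_j$ satisfying $u_1-u_0\ge(2\beta-C\gamma)N/(n\log N)$. The remainder is of smaller order than this difference. So, by Le Cam's two-prior argument, both the root mean squared error and the accuracy at fixed $\delta<1/2$ are at least $(1/2-o(1))(u_1-u_0)$. Let $\gamma\to0$. ∎

**Proof of Theorem 4.1.** Constants may now depend on $\limsup v$, and all couplings have mass one. Let $p_m$ be non-increasing, $\ell=\max(\ell_0,\ell_1)$ and $\sigma=\min(1,\sqrt{\ell/n})$. We begin with three facts.

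(a) $\Gamma_n\ge c\sigma$. Choose a set of cells with $p$-mass between $(1-v)/4$ and $(1-v)/2$. Move mass $v$, respectively $v+c\sigma$, onto it, rescaling $p$ on the set and on its complement. Both divergences between the resulting vectors are at most $\ell/n$. Use the two-point coupling whose zero cost is on the side of the smaller $\ell_j$.

(b) For $f_m(x)=(p_m-x)_+$ we have $|f_m(x)-f_m(y)|\le2\sqrt{p_m}|\sqrt x-\sqrt y|$. Hence $\omega\le2\sigma\max_m\sqrt{p_m(1+\log m)}=o(\sigma)$.

(c) Since $(p_m-x)_+\le p_m(1-x)$ on $[0,1]$, every coupling has $v_1\le1-p_N$. The costless coupling that puts all the mass in cell $N$ has $v_0=v_1=1-p_N$. By mixing with it, any $v_0\le v$ can be raised to $v$ without decreasing $v_1$.

*Upper bound.* Let $t=1-\min(\ell_0,\ell_1)^{-1/2}$ and $\ell_j'=\ell_j+\log\kappa_t$, so that eventually $t\ell'_j\le\ell_j$. Let $\mathcal C_j$ be the convex hull of those $Q$, with means summing to $tn$, which satisfy (5.1) with $\ell'_j$ for some $q$ in $H_j$. These sets are compact, by lower semicontinuity of the divergence.

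If they are disjoint, some function $\sum_m\int g_m\,dQ_m$ is negative on $\mathcal C_0$ and positive on $\mathcal C_1$. As in the proof of Theorem 2.1 (ii), Lemma 5.1 shows that $h_m(x)=Eg_m(Bin(x,t))$ gives a test with the required errors.

If they meet, gluing and (c) give a coupling of order $(tn;\ell_0',\ell_1')$ with $v_0=v$ and $v_1\ge v+g$. Replace $\theta_{jm}$ by $t\theta_{jm}+(1-t)p_m$, and add an independent $Poi((1-t)np_m)$ r.v. to $X_m$. This does not increase the costs. Then mix, with weight $1-t$, with the costless coupling $\theta_0=\theta_1=p$. The result has order $(n;\ell_0,\ell_1)$, and each $v_j$ has been multiplied by $t^2$. Restoring $v_0=v$ by (c) needs a weight $o(1)$, so $\Gamma_n\ge(1-o(1))g$. Hence $g_n^{\rm dec}\le(1+o(1))\Gamma_n$.

*Lower bound.* Fix a small $\gamma$, and then a sufficiently small $\rho$. Take a coupling with $v_0=v$ and $v_1\ge v+(1-\gamma)\Gamma_n$. Apply Proposition 5.1 with $B'_m=\{|\theta_{0m}-p_m|>\rho v\}$, which is a null event when $v=0$. Put
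$$S_j={\sum}'(p_m-\theta_{jm})_+,\qquad S_0^+={\sum}'(\theta_{0m}-p_m)_+.$$
By (5.8), $S_0$ and $S_0^+$ have means at most $(1-\gamma)v$ and variances at most $\rho v^2$. So both are at most $v$ with probability at least $0.95$.

Colour each cell independently with probability $(1+v)/2$. Let $V_-$ and $V_+$ be the coloured and uncoloured parts of $V$. Their $p$-masses have means $\gamma(1+v)/2+o(1)$ and $\gamma(1-v)/2+o(1)$, and variances $o(1)$.

Define the numbers $\bar r,\tau_1$ and the r.v.s $r_0,r_1$ by $\tau_0=v$ and
$$Ep(V_-)+ES_j-\bar r\bar y_j/n=\tau_j=p(V_-)+S_j-r_jy_j/n,\qquad j=0,1.\tag{5.13}$$
Since $ES_0=(1-\gamma)v+o(1)$, we have $\bar r\bar y_0/n=\gamma(1-v)/2+o(1)$. Thus $c\gamma\le\bar r\le2/3$.

Next, $r_j-\bar r=nZ_j/y_j$, where $Z_j=p(V_-)+S_j-\bar ry_j/n-\tau_j$ has mean zero. By (i) and (5.8), $Var\,Z_j\le C\rho$ and $Var(Z_1-Z_0)\le C\rho\ell/n$. Using (iii), we find that with probability at least $0.9$ the event $\Omega_0$ occurs and
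$$|r_j-\bar r|\le C\sqrt\rho/\gamma,\qquad|r_1-r_0|\le C\gamma^{-2}\sqrt{\rho\ell/n}.\tag{5.14}$$

Let $q^j$ equal $\theta_j$ off $V$. Spread the mass $r_jy_j/n$ over $V_-$ and the mass $(1-r_j)y_j/n$ over $V_+$, proportionally to $p$. Relative to $p$, the vector $q^0$ has deficit $v-S_0\ge0$ on $V_-$ and excess $v-S_0^+\ge0$ on $V_+$. Hence
$$\|q^0-p\|=v,\qquad\|q^1-p\|\ge\max(\tau_1,S_1).$$

If $\ell\le\gamma n$, then (iii) gives $\bar r|\bar y_1-\bar y_0|/n\le C\gamma\sqrt{\ell/\bar y_0}\le C\sqrt\gamma\,\sigma$. By (5.13), (ii) and (b),
$$\tau_1-v\ge(1-\gamma)(v_1-v)-C\sqrt\gamma\,\sigma.$$
If $\ell>\gamma n$, then $S_1\ge v_1-2\gamma\ge v_1-2\sqrt\gamma\,\sigma$ with probability $1-o(1)$. In both cases (a) gives
$$\|q^1-p\|\ge v+(1-C\sqrt\gamma)\Gamma_n.\tag{5.15}$$

Let $i$ be the index of the smaller $\ell_i$. Define frequencies $x$ by taking $X$ off $V$ and allocating $s$ particles in $V$ according to $q^i$ conditioned on $V$. Let $\hat r$ be the share of these particles in $V_-$. With conditional probability at least $0.9$ we have $s(\hat r-r_i)^2\le3$.

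The binomial likelihood is largest at $\hat r$. So, for either $j$, the probability of the allocation is at most its probability under $q^j$ conditioned on $V$, multiplied by
$$\exp\Big\{\frac{s(\hat r-r_j)^2}{r_j(1-r_j)}\Big\}\le\exp\big\{C\gamma^{-1}(1+\gamma^{-4}\rho\ell_j)\big\}\le e^{\gamma\ell_j/12}.$$
Here we used (5.14), and $\ell_j=\ell$ for $j\ne i$.

All the events above hold together with probability at least $1/2$. On their intersection, any test applied to $x$ errs for $q^0$ or for $q^1$. Given the colours, $q^j$ is a function of $V$ and of $\theta_j$ off $V$. If a test had errors at most $\delta_0,\delta_1$ at the separation (5.15), summing (5.2) would give
$$1/2\le e^{-\gamma\ell_0/4}+e^{-\gamma\ell_1/4},$$
which is eventually false. Hence $g_n\ge(1-C\sqrt\gamma)\Gamma_n$ eventually, and $\gamma$ is arbitrary. ∎

## Appendix

**Assertion 1.** (i) $\pi_l(\lambda)=\pi_l(l)e^{-\phi(l,\lambda)}\le\lambda^{-1/2}$. The sequence $\pi_l(l)$ decreases, and $\pi_n(n)\ge1/(e\sqrt n)$.

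(ii) $\phi(x,y)=\sup_z\{zx-(e^z-1)y\}$. This function is homogeneous of degree one and does not increase when the same positive number is added to both arguments. Also $(\sqrt x-\sqrt y)^2\le\phi(x,y)\le(x-y)^2/y$.

(iii) Chernoff's bound gives $P\{\phi(\xi,\lambda)\ge u\}\le2e^{-u}$. Hence $Ee^{\phi(\xi,\lambda)/2}\le3$, and $\log Ee^{z(\phi(\xi,\lambda)-b(\lambda))}\le Cz^2$ for $|z|\le1/4$.

(iv) For real $w$ and $\gamma>0$,
$$|w|\le1+\psi(w),\qquad w^2\le(2+|w|)\psi(w),\qquad w\le\gamma\psi(w)/2+1/\gamma.$$

**Assertion 2.** Let $\mathcal C\subset\mathbb R^k\times\mathbb R$ be non-empty, bounded and convex, with all vertical sections of length at most $2M$. Then some affine function $\Lambda$ satisfies $|u-\Lambda(Q)|\le M$ for all $(Q,u)\in\mathcal C$.

Indeed, the upper boundary minus $M$ is concave and lies below the lower boundary plus $M$, which is convex with the same domain. An affine function lies between them by Rockafellar (1970, Theorem 31.1).

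**Assertion 3.** If $Z$ is a finite sum of independent r.v.s, each bounded in modulus by $a$, then $P\{Z\ge EZ-Ca\}\ge1/3$.

This follows from the Berry–Esseen inequality when $Var\,Z/a^2$ exceeds a large constant, and from Chebyshev's inequality otherwise.

**Assertion 4** (see DeVore and Lorentz (1993)).

(i) For a continuous $f$ on an interval, the error of best uniform approximation by polynomials of degree at most $k$ equals $\int f\,d\mu$ for some signed measure $\mu$ of total variation one, supported on at most $k+2$ points, which annihilates these polynomials.

(ii) (Jackson.) An even $\pi$-periodic function with third derivative bounded by $a$ is within $Ca/k^3$ of a polynomial of degree at most $k$ in $\sin^2u$.

(iii) (Bernstein.) An entire function bounded by $a$ in the strip $|\operatorname{Im}u|\le\sinh\alpha$ is, on $[-1,1]$, within $2ae^{-k\alpha}/\alpha$ of a polynomial of degree at most $k$.

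**Assertion 5.** For each $t\ge0$ there is a function $g_t$ on the non-negative integers with $|g_t|\le(2+t)e^{t^2/8}$ and $Eg_t(\xi)=\cos(t\sqrt\lambda)$ for all $\lambda\ge0$.

**Proof.** With $\mathsf H_r$ the Hermite polynomials, take
$$g_t(l)=\sum_{i=0}^l\frac{(-t^2)^i\,l!}{(2i)!\,(l-i)!}=\frac{\mathsf H_{2l}(t/2)}{\mathsf H_{2l}(0)}.$$
The factorial moments of $\xi$ give the expectation.

The function $y(x)=e^{-x^2/2}\mathsf H_{2l}(x)/\mathsf H_{2l}(0)$ solves $y''+(4l+1-x^2)y=0$ with $y(0)=1$ and $y'(0)=0$. So $y'^2+(4l+1-x^2)y^2$ is non-increasing for $x\ge0$, and $y^2\le2$ when $x^2\le2l$.

When $x^2>2l$, use the inequality $|\mathsf H_r(x)|\le(2^rr!)^{1/2}e^{x^2/2}$ of Indritz (1961). It gives $y^2\le4^l/\binom{2l}l\le2l+1\le1+x^2$. ∎
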